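# The effective sample size of a Markov chain with a smooth stationary density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ steps of a stationary, geometrically ergodic Markov chain on $[0,1]^d$. The transition kernel is unknown and may be singular. The stationary density $f$ is bounded away from zero and has Besov smoothness $\alpha$. Let $\kappa$ be the largest integrated autocorrelation time of the chain. For $\alpha>d/2$, we construct a randomization which turns the trajectory into at least $(1-\varepsilon)n/\kappa$ independent draws from $f$, with a total variation error tending to zero. It uses neither $\kappa$ nor the mixing rate. Conversely, $(1+\varepsilon)n/\kappa$ independent draws suffice to simulate a least favourable family of chains. Thus, for every bounded loss, the minimax risk over chains with autocorrelation time at most $\kappa$ and a compatible common mixing bound lies, up to $o(1)$, between the i.i.d. minimax risks at sample sizes $(1\pm\varepsilon)n/\kappa$. For $\alpha<d/2$ and $\kappa>1$ this fails: the number of independent draws that can be guaranteed is of order $n/\log n$.

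*Key words:* Markov chain, Stationary density, Effective sample size, Comparison of experiments, Minimax risk, Besov spaces

## 1 Introduction

The estimation of the stationary density of a Markov chain goes back to Roussas (1969) and Rosenblatt (1970). Much of the later work shows that a given estimator, under a given loss, keeps the rate it has for independent data. Tribouley and Viennet (1998) and Clémençon (2000) treat wavelet estimators. Lacour (2008, 2012) and Lerasle (2009) treat penalized projection estimators.

Each result of this kind needs its own inequalities for dependent variables, and these bring in constants which depend on the chain. In Lacour (2012), the penalty contains the second moment of an unobserved regeneration time. The proof must also control the largest asymptotic variance over the unit ball of a model. This variance is bounded for independent data, but under geometric ergodicity it can grow with the dimension.

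One would prefer to compare the two experiments once and for all. The standard general device is to keep widely spaced observations, as in the blocking method of Yu (1994); see Habib and Shihab (2026) for a recent use. For a geometrically ergodic chain it leaves a sample of order $n/\log n$. This loss has been avoided for particular procedures. Neumann (1998) couples kernel estimators built on dependent and independent data, under conditions on the conditional densities. Ziemann et al. (2024) treat least squares.

Comparisons valid for all decision problems belong to the theory of Le Cam (1986). Nussbaum (1996) and Brown et al. (2004) compare an i.i.d. sample with Gaussian white noise. Grama and Neumann (2006) and Dalalyan and Reiß (2006) treat autoregressions and diffusions, in which the smooth unknown function determines the dynamics. We know of no such comparison for a stationary density when the whole transition kernel is an unknown nuisance parameter with no smoothness.

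This paper gives that comparison, with its exact constant. The constant is the largest asymptotic variance mentioned above, normalized by the marginal variance. We call it $\kappa$. In Monte Carlo work, $n$ divided by an autocorrelation time is called the effective sample size, and it describes the variance of an average (Geyer, 1992). For densities bounded below and of smoothness $\alpha>d/2$, we show that $n/\kappa$ is the effective sample size, in the minimax sense, for every decision problem about $f$ with bounded loss. We also show that the threshold $d/2$ cannot be lowered. The case $\alpha=d/2$ is not settled here.

The main difficulty is that we must handle up to $n^{1-\gamma}$ empirical coefficients, with $\gamma$ arbitrarily small, whose joint cumulants are unknown. We do not prove a central limit theorem for them. Instead, random weights and a data-dependent Gaussian noise cancel the unknown cumulants to any prescribed order. The resulting Gaussian vector is then converted into a Poisson process.

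Several ingredients have antecedents. Using an estimated variance to obtain a prescribed one goes back to Stein (1945). Moment-matching weights appear in Mammen (1993), and high-order matching with a Gaussian component in Zhilova (2020). Lou, Bresler and Pananjady (2024) construct reductions between models from nearly positive signed kernels.

Section 2 gives the assumptions. Section 3 states the reduction to independent data, and Section 4 its converses. All proofs are in Section 5.

## 2 The framework

### 2.1 Assumptions on the Markov chain

We observe $X_1,\dots,X_n$, where $(X_i)$ is a Markov chain on $[0,1]^d$ with kernel $P$ and invariant law $\mu$.

- **A1.** The chain is stationary and $\mu$ has a density $f$.
- **A2.** For some $B\ge1$, some $q<1$ and all $k\ge1$,
$$\beta(k):=\int\|P^k(x,\cdot)-\mu\|_{TV}\,\mu(dx)\le Bq^k.$$
- **A3.** The density $f$ belongs to a uniformly bounded, equicontinuous family $\mathcal F$ of densities, all bounded below by some $\chi>0$.

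For a bounded measurable function $t$, put $\sigma^2(t)=\sum_{k\in\mathbb Z}\operatorname{Cov}(t(X_0),t(X_k))$. Define
$$\kappa(X)=\sup_{t:\ \operatorname{Var}t(X_0)>0}\frac{\sigma^2(t)}{\operatorname{Var}t(X_0)}\in[1,\infty].$$
To see that $\kappa(X)\ge1$, take the indicator of a set of probability $p\to0$. Its covariances are at least $-\min(p^2,\beta(k))$, and these bounds sum to $o(p)$.

### 2.2 Examples of chains

Every stationary geometrically ergodic chain satisfies A2 for some $B$ and $q$ (Nummelin and Tuominen, 1982). No transition density is required, so Metropolis chains are included.

The quantity $\kappa(X)$ is finite for uniformly ergodic chains and for reversible geometrically ergodic chains. If the chain is reversible and its spectrum on centred functions is bounded above by $\lambda<1$, the spectral theorem gives
$$\kappa(X)\le\frac{1+\lambda}{1-\lambda};\tag{1}$$
see Roberts and Rosenthal (2008). Without reversibility, geometric ergodicity allows $\kappa(X)=\infty$; compare Häggström (2005).

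### 2.3 The models

Fix $\gamma\in(0,1)$ and a polynomial degree. Let $D$ be the largest power of $2^d$ not exceeding $n^{1-\gamma}$. Divide $[0,1]^d$ into $D$ equal cubes $I_j$.

Let $\Phi_j$ be the vector formed by an orthonormal basis of the polynomials on $I_j$ of at most the chosen degree, extended by zero. Its length is denoted by $r$. Set
$$\Phi=(\Phi_j)_{j\le D},\qquad a_j=\int\Phi_jf,\qquad f_D=a\cdot\Phi.$$
We have $|\Phi(x)|^2\le r_0^2D$ for a constant $r_0$. Under A3, $\|f_D-f\|_\infty\to0$ uniformly on $\mathcal F$. Hence $f_D$ is a probability density for large $n$.

For $\alpha,L>0$ and $\chi\in(0,1)$, let $\mathcal F_\alpha$ be the set of densities with $f\ge\chi$ and $\|f-1\|_{B^\alpha_{2,\infty}}\le L$. We use two classical facts (see DeVore and Popov, 1988). If $\alpha>d/2$, then $\mathcal F_\alpha$ satisfies A3. If the degree is at least $\lfloor\alpha\rfloor$, then
$$\sup_{f\in\mathcal F_\alpha}\|f-f_D\|_2\le CD^{-\alpha/d}.\tag{2}$$

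## 3 From the trajectory to an independent sample

**Theorem 1.** *Fix $\varepsilon,\gamma\in(0,1)$, $A\ge1$ and a polynomial degree. There is a randomized procedure, depending only on these choices and on $n,d$, which maps $X_1,\dots,X_n$ to an integer $\hat m$ and points $Y_1,\dots,Y_{\hat m}$. For large $n$ and every chain satisfying A1–A3, it has the following properties.*

1. *With probability at least $1-Cn^{-A}$,*
$$\hat m\ge\max\Big\{(1-\varepsilon)\frac n{\kappa(X)},\ \frac{cn}{\log n}\Big\}.$$
2. *The law of $(\hat m,Y_1,\dots,Y_{\hat m})$ is within $Cn^{-A}$ in total variation of the law of $(\hat m,Y_1^*,\dots,Y^*_{\hat m})$. Here the $Y_i^*$ are i.i.d. with density $f_D$ and independent of $\hat m$.*

*The constants $c,C>0$ and the threshold on $n$ depend on the chain only through $B$, $q$ and $\mathcal F$.*

The procedure always has $\hat m\le n$. For $m\le n$,
$$\|f_D^{\otimes m}-f^{\otimes m}\|_{TV}^2\le n\|f_D-f\|_2^2/\chi.$$
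With (2), this gives the following result.

**Corollary 2.** *Let $\mathcal F\subset\mathcal F_\alpha$ with $\alpha>d/2$. Choose $\gamma<1-d/(2\alpha)$ and a degree at least $\lfloor\alpha\rfloor$. Then Theorem 1 holds with the $Y_i^*$ of density $f$. The error in its second assertion becomes*
$$C\big(n^{-A}+n^{1/2-(1-\gamma)\alpha/d}\big)=o(1).$$

**Remark 3.** Any estimator, test or confidence set designed for independent data can be applied to $Y_1,\dots,Y_{\hat m}$ with its usual calibration. Its probability guarantees change by $o(1)$. No regeneration moment or mixing constant has to be supplied.

The proof of Theorem 1 uses only stationarity and the bound on the $\beta$-mixing coefficients. It also applies to the pairs $(X_i,X_{i+1})$. For $d=1$, a joint density that is bounded below and has smoothness greater than one can therefore be sampled in the same way. This reduces inference on the transition density to a problem with independent pairs.

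## 4 Optimality

Fix $1\le\kappa<\infty$ and put $\lambda_0=(\kappa-1)/(\kappa+1)$. Fix $B\ge1$ and $q\in[\lambda_0,1)$. Let $\mathcal C(\mathcal F,\kappa)$ be the class of chains satisfying A1 and A2 with $f\in\mathcal F$ and $\kappa(X)\le\kappa$.

### 4.1 The exact constant

**Theorem 4.** *Let $\mathcal F\subset\mathcal F_\alpha$ with $\alpha>d/2$, and let $\varepsilon>0$. There is a randomization from $\lceil(1+\varepsilon)n/\kappa\rceil$ points to trajectories of length $n$ with the following property. If the input is i.i.d. with density $f\in\mathcal F$, the law of the output is within $o(1)$ in total variation of a mixture of laws of chains in $\mathcal C(\mathcal F,\kappa)$. All these chains are reversible and uniformly ergodic, and have stationary density $f$. The error is uniform in $f$.*

Consider any action space and any loss $W_n(f,\cdot)$ with values in $[0,1]$. Let $\mathcal R^{\rm iid}(m)$ be the minimax risk over $\mathcal F$ with $m$ independent observations. Let $\mathcal R_\kappa(n)$ be the minimax risk over $\mathcal C(\mathcal F,\kappa)$ with a trajectory of length $n$. Randomized decisions are allowed. Composing a decision rule with the randomizations of Corollary 2 and Theorem 4 gives the following comparison.

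**Corollary 5.** *Let $\mathcal F\subset\mathcal F_\alpha$ with $\alpha>d/2$, and let $\varepsilon\in(0,1)$. Then*
$$\mathcal R^{\rm iid}\big(\lceil(1+\varepsilon)n/\kappa\rceil\big)-o(1)\ \le\ \mathcal R_\kappa(n)\ \le\ \mathcal R^{\rm iid}\big(\lfloor(1-\varepsilon)n/\kappa\rfloor\big)+o(1).$$
*The terms $o(1)$ depend on neither the action space nor the loss.*

**Remark 6.** The loss may be the indicator that the error, in an arbitrary metric, exceeds a radius depending on $n$. So Corollary 5 transfers exact constants as well as rates. If the i.i.d. problem has a sharp minimax radius $\psi_m$ in probability, with $\psi$ regularly varying, then the Markov problem has the sharp radius $\psi_{n/\kappa}$.

The factor $1-\varepsilon$ in Corollary 2 cannot be replaced by a constant greater than one. Together with Theorem 4, that would enlarge an i.i.d. sample by a fixed proportion with vanishing error. The asymptotic power of the best test between two densities at distance $n^{-1/2}$ rules this out.

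### 4.2 The smoothness threshold

**Theorem 7.** *Let $\mathcal F=\mathcal F_\alpha$ with $0<\alpha<d/2$, and let $\kappa>1$. There are a constant $C_0$ and losses $W_n$ with values in $\{0,1\}$ such that, for $m=\lceil C_0n/\log n\rceil$,*
$$\mathcal R^{\rm iid}(m)\to0,\qquad\mathcal R_\kappa(n)\to1.$$
*In particular, every randomization which attempts to produce $m$ independent draws from $f$ has a worst-case total variation error over $\mathcal C(\mathcal F,\kappa)$ tending to one. This remains true if only reversible, uniformly ergodic chains are allowed.*

Keeping one observation out of every $C\log n$, with $C$ large, gives an asymptotically independent sample under A2. Below smoothness $d/2$, this elementary device is therefore optimal in order.

## 5 Proofs

The constants $c,C$ may change from line to line. A quantity is called *negligible* if it is smaller than every power of $1/n$, or of $1/R$ in Lemma 11.

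We use the matrix Chernoff inequality (Tropp, 2012). If $V_i$ are independent positive semidefinite $k\times k$ matrices with $\|V_i\|\le b$ and $\|\sum\mathbb EV_i\|\le u$, then for $0<\eta\le1$,
$$\mathbb P\Big(\Big\|\sum V_i\Big\|\ge(1+\eta)u\Big)\le k\,e^{-\eta^2u/(3b)}.\tag{3}$$

### 5.1 Making a sample mean Gaussian

Define polynomials $H_j$ by $e^{ws-vs^2/2}=\sum_{j\ge0}H_j(w,v)s^j/j!$. They satisfy $H_j(Rw,R^2v)=R^jH_j(w,v)$.

**Lemma 8.** *For $p\ge3$ and $\eta>0$, there is a bounded random pair $(w,v)$ with $v\ge0$ such that*
$$\mathbb Ev\le1+\eta,\qquad\mathbb EH_1(w,v)=1,\qquad\mathbb EH_j(w,v)=0\quad(2\le j\le p).$$

*Proof.* A nonzero linear combination of the Hermite polynomials $H_1(\cdot,1),\dots,H_p(\cdot,1)$ has standard Gaussian mean zero, so it takes both signs. The origin is therefore interior to the convex hull of the curve $(H_j(x,1))_{1\le j\le p}$, and hence to the convex hull of finitely many of its points. Thus any $\mathbf c\in\mathbb R^p$ is the integral of this curve against a finitely supported positive measure of mass at most $C|\mathbf c|$.

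Take $c_1=c_2=0$ and $c_j=-R^{-j}H_j(1,1)$ for $j\ge3$, with $R$ large. The corresponding measure has mass $O(R^{-3})$. Push it forward by $x\mapsto(Rx,R^2)$ and add a unit mass at $(1,1)$.

Since $H_1(1,1)=1$ and $H_2(1,1)=0$, the resulting measure has the required integrals of $H_1,\dots,H_p$. Its mass is $\theta=1+O(R^{-3})$, and its integral of $v$ is $1+O(R^{-1})$. Draw $(w',v')$ from its normalization and put $(w,v)=(\theta w',\theta^2v')$. Homogeneity gives the result for large $R$. $\square$

**Lemma 9.** *Fix $p\ge3$ and $0<\eta<1/10$. Let $N\ge1$, and let $z,z_1,z_2,\dots$ be i.i.d. in $\mathbb R^k$ with*
$$|z|\le\delta,\qquad N\|\mathbb Ezz^\top\|\le1-5\eta.$$
*Independently, take i.i.d. pairs $(w_i,v_i)$ from Lemma 8, a Poisson variable $\mathsf N$ of mean $N$, and $g\sim\mathcal N(0,I_k)$. Put*
$$Y=\sum_{i\le\mathsf N}w_iz_i+\Big(I-\sum_{i\le\mathsf N}v_iz_iz_i^\top\Big)_+^{1/2}g.$$
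*Then, with constants depending only on $p$ and $\eta$,*
$$\|\operatorname{Law}(Y)-\mathcal N(N\mathbb Ez,I)\|_{TV}\le C\big(N\delta^{p+1}+ke^{-c/\delta^2}+e^{-cN}\big).$$

*Proof.* We may suppose that $v\delta^2\le\eta$ almost surely, since otherwise the bound is trivial. Fix a Borel set $E$ and let $F(x,\Gamma)=\mathcal N(x,\Gamma)(E)$. Write $\partial_z$ for differentiation in $x$ along $z$. For $\Gamma\succeq\eta I$, differentiating the Gaussian density gives
$$|\partial_z^jF(x,\Gamma)|\le\sqrt{j!}\,(|z|^2/\eta)^{j/2}.\tag{4}$$

Suppose $\Gamma\succeq2\eta I$ and set $\phi(s)=F(x+swz,\Gamma-s^2vzz^\top)$ for $0\le s\le1$. The heat equation gives $\phi'(s)=(w\partial_z-sv\partial_z^2)F$, evaluated at the same arguments. Iterating, we get $\phi^{(j)}(0)=H_j(w,v)\partial_z^jF(x,\Gamma)$. Moreover, $\phi^{(p+1)}(s)$ is a combination, with bounded coefficients, of derivatives $\partial_z^jF$ with $p+1\le j\le2p+2$. Taylor's formula, (4) and Lemma 8 yield
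$$\big|\mathbb EF(x+wz,\Gamma-vzz^\top)-F(x,\Gamma)-\partial_{\mathbb Ez}F(x,\Gamma)\big|\le C\delta^{p+1}.\tag{5}$$

We now use Lindeberg's interpolation in continuous time. Let $(\mathsf N_t)$ be a Poisson process of rate $N$ with $\mathsf N_1=\mathsf N$, and put
$$x_t=\sum_{i\le\mathsf N_t}w_iz_i+(1-t)N\mathbb Ez,\qquad\Gamma_t=I-\sum_{i\le\mathsf N_t}v_iz_iz_i^\top.$$
Let $\tau$ be the first time at which $\Gamma_t\succeq2\eta I$ fails. The stopped process always satisfies $\Gamma_{t\wedge\tau}\succeq\eta I$. The generator applied to $F$ is $N$ times the expression inside the absolute value in (5). By Dynkin's formula,
$$|\mathbb EF(x_{1\wedge\tau},\Gamma_{1\wedge\tau})-F(N\mathbb Ez,I)|\le CN\delta^{p+1}.$$
The expectation on the left differs from $\mathbb P(Y\in E)$ by at most $\mathbb P(\tau\le1)$.

Finally, $\mathsf N\le(1+\eta)N$ except with probability $e^{-cN}$, and $(1+\eta)^3(1-5\eta)\le1-2\eta$. Applying (3) to the first $\lfloor(1+\eta)N\rfloor$ matrices $v_iz_iz_i^\top$ gives $\mathbb P(\tau\le1)\le e^{-cN}+ke^{-c/\delta^2}$. $\square$

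### 5.2 Gaussian coefficients from the chain

**Proposition 10.** *Fix $0<\eta<1/10$ and $A\ge1$. Without knowing the chain, one can compute from $X_1,\dots,X_n$ a pilot $(\hat a,M)$ with $M\le n$, and a randomized vector $y=(y_j)_{j\le D}$, such that the following holds uniformly under A1–A3. Put $\hat f=\hat a\cdot\Phi$, and let $b_j$ be the mean of $\hat f$ on $I_j$.*

*(a) Except on an event of negligible probability, $\|\hat f-f\|_\infty$ is bounded by a deterministic sequence tending to zero, and*
$$M\ge\max\{(1-8\eta)n/\kappa(X),\ cn/\log n\}.$$

*(b) After changing the joint law by $O(n^{-A})$ in total variation, the vectors $y_j$ are independent given the pilot, with laws $\mathcal N(a_j,b_jI_r/M)$.*

*Proof.* Cut the trajectory into $N_0$ blocks of length $G=\lfloor n^{\gamma/4}\rfloor$, separated by gaps of length $\lceil\log^2n\rceil$, so that $N_0G\sim n$. The joint law of the blocks is within $N_0\beta(\lceil\log^2n\rceil)$ of the product of their laws (see Yu, 1994). This is negligible, so we treat the blocks as i.i.d.

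Let $Z_i$ be the average of $\Phi$ over block $i$. Then $\mathbb EZ_i=a$ and $|Z_i|\le r_0\sqrt D$. Put $N_1=\lfloor N_0/\log n\rfloor$ and $N=N_0-3N_1$.

- *Computation of $\hat a$.* Let $\hat a$ be the mean of the first $N_1$ vectors $Z_i$. Each coordinate of $Z_i$ has variance at most $\|f\|_\infty$. By Bernstein's inequality, all coordinates of $\hat a-a$ have modulus at most $\log n/\sqrt{N_1}$, except with negligible probability. On that event,
$$G|\hat a-a|^2\le Cn^{-\gamma/2}\log^3n,\qquad\|\hat f-f_D\|_\infty\le C\sqrt{D/N_1}\log n\to0.\tag{6}$$
By A3, $f/b_j$ and $f_D/b_j$ then tend to one on $I_j$, uniformly in $j$. We condition on such a value of $\hat a$.

- *Computation of the variance.* Let $T$ be the diagonal matrix which multiplies the coordinates of cube $j$ by $b_j^{-1/2}$. For the remaining blocks, set
$$U_i=\sqrt G\,T(Z_i-\hat a),\qquad\Sigma=\mathbb EU_iU_i^\top.$$
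We have $|U_i|^2\le CGD$. For a unit vector $e$, the function $t=(Te)\cdot\Phi$ satisfies $\int t^2f\le1+o(1)$ and $\|t\|_\infty^2\le CD$. By A2, its autocovariances satisfy $|c_k|\le C\min(1,Dq^{|k|})$. Hence $\sum|c_k|=O(\log n)$ and $\sum|kc_k|=O(\log^2n)$. It follows that
$$e^\top\Sigma e=\sigma^2(t)+O(G^{-1}\log^2n)+O(G|\hat a-a|^2).$$
Thus $\kappa_n=1\vee\|\Sigma\|$ satisfies
$$\kappa_n\le\min\{(1+o(1))\kappa(X),\ C\log n\}.\tag{7}$$

- *Computation of $M$.* From the next $N_1$ blocks, compute
$$\hat\kappa=1\vee\Big\|N_1^{-1}\sum U_iU_i^\top\Big\|,\qquad M=(1-6\eta)NG/\hat\kappa.$$
Since $N_1/(GD)\ge cn^{\gamma/2}/\log n$, we have $|\hat\kappa/\kappa_n-1|\le\eta$ except with negligible probability. The upper bound is (3). The lower bound is trivial if $\|\Sigma\|\le1$. Otherwise it is the scalar Chernoff bound along a leading eigenvector of $\Sigma$. Together with (6) and (7), this proves (a).

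- *Computation of $y$.* Condition also on such a value of $\hat\kappa$. Apply Lemma 9 to the last $N+N_1$ blocks, with
$$z_i=\Big(\frac{1-6\eta}{N\hat\kappa}\Big)^{1/2}U_i.$$
The probability that $\mathsf N>N+N_1$ is negligible. We have $N\|\mathbb Ezz^\top\|\le(1-6\eta)/(1-\eta)\le1-5\eta$, and we may take $\delta^2=Cn^{-\gamma/2}$. With $p=\lceil4(A+1)/\gamma\rceil$, the error in Lemma 9 is $O(n^{-A})$. Since $N\mathbb Ez=\sqrt M\,T(a-\hat a)$, the vector $y=\hat a+M^{-1/2}T^{-1}Y$ satisfies (b).

On the exceptional events where a step is undefined, the outputs are set arbitrarily. $\square$

### 5.3 From a Gaussian vector to a Poisson process

Let $\nu$ be a finite measure on a standard Borel space. Let $h_u(x)$ be a polynomial in $u\in\mathbb C^r$ whose coefficients are bounded real measurable functions of $x$. Define a complex measure $Q_u$ on finite configurations $\Pi$ by its density
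$$\exp\Big(\int(1-h_u)\,d\nu\Big)\prod_{x\in\Pi}h_u(x)$$
with respect to the Poisson law of intensity $\nu$. Its total mass is one. When $h_u\ge0$, it is the Poisson law of intensity $h_u\nu$.

**Lemma 11.** *Fix $r$, $s\in(0,1)$ and $A\ge1$. For large $R$, there is a Markov kernel, depending only on $h,\nu,R$, which maps $\mathcal N(u,I_r)$ to within $CR^{-A}$ of $Q_u$ in total variation, for every $u\in\mathbb R^r$ such that $h_u>0$ and*

1. *$|h_{u+\zeta}/h_u-1|\le1/2$ for all $\zeta\in\mathbb C^r$ with $|\zeta|\le R$;*
2. *$\int h_u\,d\nu\le R^{5/2}$;*
3. *$\mathcal I:=\int h_u^{-1}\nabla h_u\nabla h_u^\top\,d\nu\preceq sI$.*

*The constant $C$ and the threshold on $R$ depend only on $r,s,A$.*

*Proof.* Put $\ell=\log R$ and let $g\sim\mathcal N(0,I_r)$. For $y\in\mathbb R^r$, define
$$\Lambda_y=\mathbb E\big[Q_{y+ig}\mathbf 1_{|g|\le\ell}\big].$$
By the symmetry of $g$, this is a real signed measure. Its mass is $\mathbb P(|g|\le\ell)$. The kernel sends $y$ to the normalized positive part of $\Lambda_y$. Write the input as $y=u+g'$, where $g'$ is an independent copy of $g$. We may ignore the event $|g'|>\ell$.

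*First step: expansion of the likelihood ratio.* Let $H=h_u\nu$ and $\psi=h_{u+\zeta}/h_u-1$. The density $\mathcal L(\zeta)=dQ_{u+\zeta}/dQ_u$ has logarithm
$$\int\log(1+\psi)\,d(\Pi-H)+\int\big(\log(1+\psi)-\psi\big)\,dH.$$
By condition 1 and Cauchy's estimates, derivatives of order $j$ of both integrands are $O(R^{-j})$ on $|\zeta|\le R/2$. Hence
$$\log\mathcal L(\zeta)=\zeta^\top\Delta-\tfrac12\zeta^\top\mathcal I\zeta+\zeta^\top V\zeta+O\big((|\Pi|+R^{5/2})|\zeta|^3R^{-3}\big).$$
Here $\Delta$ and $V$ are compensated Poisson integrals. The integrand of $\Delta$ is $O(R^{-1})$, and $\Delta$ has covariance $\mathcal I$. The entries of $V$ have integrands $O(R^{-2})$ and variances $O(R^{-3/2})$. By Bernstein's inequality, the event
$$\mathcal G=\{|\Delta|\le\ell^2,\ \|V\|\le R^{-1/2},\ |\Pi|\le2R^{5/2}\}$$
satisfies $Q_u(\mathcal G^c)\le Ce^{-c\ell^4}$. On $\mathcal G$,
$$\mathcal L(\zeta)=\exp\big(\zeta^\top\Delta-\tfrac12\zeta^\top\mathcal I\zeta+\omega(\zeta)\big),\tag{8}$$
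where $\omega$ is holomorphic and bounded by $C$ on $|\zeta|\le2R^{1/6}$.

For $|\zeta|\le2\ell$, we also have
$$\int|\mathcal L(\zeta)|^2dQ_u=\exp\Big(\int|\psi|^2dH\Big)\le Ce^{8\ell^2}.$$
By Cauchy–Schwarz, $|Q_{u+\zeta}|(\mathcal G^c)$ is negligible, uniformly in these $\zeta$.

*Second step: $\Lambda_y$ is nearly positive.* Fix $|g'|\le\ell$ and $\Pi\in\mathcal G$. Put $\Delta'=\Delta-\mathcal Ig'$, so that $|\Delta'|\le2\ell^2$. By (8),
$$\frac{\mathcal L(g'+ig)}{\mathcal L(g')}=e^{ig^\top\Delta'+g^\top\mathcal Ig/2}\;e^{\omega(g'+ig)-\omega(g')}.\tag{9}$$
As a function of $g$, the last factor is holomorphic and bounded on the complex ball of radius $R^{1/6}$, and it equals one at the origin. So the nonconstant coefficients of its Taylor polynomial of any fixed degree $p$ are $O(R^{-1/6})$. For $p$ large enough, the remainder is $O(R^{-A})$ on $|g|\le\ell$.

Substitute this polynomial in (9) and integrate in $g$. Since $\mathcal I\preceq sI$ with $s<1$, the remainder contributes $O(R^{-A})$. For the same reason, removing the restriction $|g|\le\ell$ has a negligible effect. The Gaussian integral gives
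$$\frac{d\Lambda_y}{dQ_y}=\frac{\exp\big(-\tfrac12\Delta'^\top(I-\mathcal I)^{-1}\Delta'\big)}{\sqrt{\det(I-\mathcal I)}}\big(1+O(R^{-1/6}\ell^{2p})\big)+O(R^{-A}).$$
The first term has positive real part for large $R$. Including $\mathcal G^c$, the negative part of $\Lambda_y$ has mass $O(R^{-A})$. Our kernel therefore differs from $\Lambda_y$ by $O(R^{-A})$.

*Third step: the mean of $\Lambda_y$.* The law of $\zeta=g'+ig$ is invariant under multiplication by $e^{it}$. The mean value property of the entire function $\mathcal L$ gives
$$\mathbb E\big[Q_{u+\zeta}\mathbf 1_{|\zeta|\le\ell}\big]=\mathbb P(|\zeta|\le\ell)\,Q_u.$$
It remains to treat the region where $|g|,|g'|\le\ell<|\zeta|$. There, (9) and the first step bound the total variation of $Q_{u+\zeta}$ by $Ce^{s|g|^2/2}$. Its contribution is at most
$$C\,\mathbb E\big[e^{s|g|^2/2}\mathbf 1_{|\zeta|>\ell}\big]\le Ce^{-c\ell^2},$$
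which is negligible. $\square$

### 5.4 Proof of Theorem 1

Apply Proposition 10 with $\eta=\varepsilon/11$, and condition on a pilot satisfying (a). For each cube $I_j$, put
$$t_u=\sqrt{b_j/M}\;u\cdot\Phi_j,\qquad u_j=\sqrt{M/b_j}\;a_j,\qquad R=\frac{\sqrt{M/D}}{\log^3n}.\tag{10}$$
Then $t_{u_j}=f_D$ on $I_j$. By (b), we may assume that the vectors $\sqrt{M/b_j}\,y_j$ are independent with laws $\mathcal N(u_j,I_r)$. Also, $R$ exceeds a fixed positive power of $n$.

Apply Lemma 11 with Lebesgue measure on $I_j$ and $h_u=(1-\eta)Mt_u$. For $|\zeta|\le R$,
$$|t_{u_j+\zeta}/f_D-1|\le C/\log^3n,\tag{11}$$
which gives condition 1. The total intensity is at most $CM/D\le R^{5/2}$. Since $f_D/b_j\to1$,
$$\mathcal I=(1-\eta)b_j\int_{I_j}\frac{\Phi_j\Phi_j^\top}{f_D}\preceq(1-\eta/2)I.$$

Use the kernels independently on the $D$ cubes. Their errors sum to a negligible quantity, because the exponent in Lemma 11 is arbitrary. We obtain a Poisson process of intensity $(1-\eta)Mf_D$.

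Put $\hat m=\lfloor(1-2\eta)M\rfloor$. The process has at least $\hat m$ points except with negligible probability. Order its points at random and keep the first $\hat m$. They are i.i.d. with density $f_D$. The lower bound on $\hat m$ follows from Proposition 10(a). $\square$

### 5.5 Proof of Theorem 4

The case $\kappa=1$ is immediate, so let $\kappa>1$. Choose $\eta\in(0,1/10)$ so small that
$$s:=\frac{(1+\eta)^3}{(1-\eta)(1-8\eta)(1+\varepsilon)}<1.$$
Choose $\lambda\in(0,\lambda_0)$ such that $\kappa'=(1+\lambda)/(1-\lambda)\ge(1-\eta)\kappa$.

*First step: the chains.* For a positive function $\bar f$ close to $f$, put
$$\rho(x)=\lambda+\frac\lambda{\kappa'}\Big(\frac{f(x)}{\bar f(x)}-1\Big).\tag{12}$$
The chain $P_{f,\bar f}$ stays at $x$ with probability $\rho(x)$. Otherwise it draws a new point from the law $\pi$ with density proportional to $f(1-\rho)$. It is reversible with stationary density $f$.

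Suppose that $0\le\rho\le\lambda_0$. Doeblin's condition then gives $\sup_x\|P_{f,\bar f}^k(x,\cdot)-\mu\|_{TV}\le\lambda_0^k$. The Dirichlet form satisfies
$$\int(1-\rho)(t-\pi(t))^2f\ge(1-\lambda_0)\operatorname{Var}_\mu t.$$
By (1), the chain belongs to $\mathcal C(\mathcal F,\kappa)$.

Started from $\pi$, its trajectory consists of i.i.d. sojourns $(x,l)$, where $x$ is the position and $l\ge1$ the duration. Their density is proportional to
$$w_f(x,l)=f(x)(1-\rho(x))^2\rho(x)^{l-1},\qquad\text{and}\qquad\sum_l l\,w_f(x,l)=f(x).$$

Regard $w_f(x,l)$ as a function of the number $f(x)$, with $\bar f(x)$ fixed. The slope in (12) was chosen so that, at $f=\bar f$,
$$f\,\frac{\partial\log w_f}{\partial f}=1+\frac1{\kappa'}\Big(l-1-\frac{2\lambda}{1-\lambda}\Big)=\frac l{\kappa'}.$$
At that point $\sum_ll^2w_f=\kappa'f$. Hence $f\sum_l(\partial_fw_f)^2/w_f=1/\kappa'$. In general, the left side is a continuous function of $f/\bar f$ alone. So there is $\eta_1>0$ such that $|f/\bar f-1|\le\eta_1$ implies
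$$\lambda/2\le\rho\le\lambda_0,\qquad\sum_l\frac{(\partial_fw_f)^2}{w_f}\le\frac{1+\eta}{\kappa'f}.\tag{13}$$

*Second step: the mixture.* Take a small $\eta_2>0$. Fix a dyadic partition on whose cubes every $f\in\mathcal F$ oscillates by at most $\eta_2$. On each cube, let $\bar f$ be the mean of $f$ plus an independent uniform variable on $[-\eta_2,\eta_2]$. For $\eta_2$ small enough, $|f/\bar f-1|\le\eta_1/2$ everywhere. Our target is the stationary law of $P_{f,\bar f}$, averaged over $\bar f$.

*Third step: simulation.* Apply Proposition 10 to the i.i.d. input, whose autocorrelation time is one. Condition on a pilot satisfying (a). Then $M\ge(1-8\eta)(1+\varepsilon)n/\kappa$ and $M\asymp n$.

Draw $\bar f$ as above, using $\hat f$ in place of $f$. This changes its law by $o(1)$ in total variation, since the partition and $\eta_2$ are fixed. We may therefore assume that $\bar f$ has its target law, independently of $y$, and condition on it.

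With the notation (10), apply Lemma 11 on $I_j\times\{1,\dots,\lceil\log^2n\rceil\}$ to
$$h_u(x,l)=(1+\eta)\,n\,w_{t_u}(x,l).$$
This is a polynomial in $u$. By (11) and (13), the relative changes of $t_u$, $\rho$ and $1-\rho$ on the ball of radius $R$ about $u_j$ are $O(\log^{-3}n)$. Since $l\le\lceil\log^2n\rceil$, condition 1 holds. The total intensity is $O(n/D)$, which gives condition 2. Finally, (13) applied to $f_D$ gives, for large $n$,
$$\mathcal I\preceq\frac{(1+\eta)^2nb_j}{\kappa'M}\int_{I_j}\frac{\Phi_j\Phi_j^\top}{f_D}\preceq\frac{(1+\eta)^3n}{\kappa'M}I\preceq sI.$$

The omitted durations have negligible total intensity. Up to $o(1)$, we have thus produced a Poisson process of intensity $(1+\eta)nw_{f_D}$. By (13) and (2), with $\gamma$ and the degree chosen as in Corollary 2,
$$n\int\sum_l\big(\sqrt{w_f}-\sqrt{w_{f_D}}\big)^2\le Cn\|f-f_D\|_2^2\to0.$$
The Hellinger bound for Poisson processes allows us to replace $f_D$ by $f$.

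Order the sojourns at random and concatenate them. The result is an initial segment of the chain started from $\pi$. Its length has mean $(1+\eta)n$ and variance $O(n)$, so it exceeds $n+\lceil\sqrt n\rceil$ with probability tending to one. Discard the first $\lceil\sqrt n\rceil$ values and keep the next $n$. By uniform ergodicity, their law is within $o(1)$ of the stationary one. $\square$

### 5.6 Proof of Theorem 7

We construct chains for which any good output must reuse many of the visited cubes. The data will not reveal which of these cubes are linked by the dynamics.

*First step: the chains and the loss.* Choose $\vartheta\in(0,1/4)$ with $(1+2\vartheta)\alpha/d<1/2$. Divide $[0,1]^d$ into $k\asymp n^{1+2\vartheta}$ equal dyadic cubes.

Let $\psi$ be smooth and supported inside the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $c_0=\int\psi^2>0$. Let $\psi_j$ be its copy on cube $j$, with the same height. For independent uniform signs $s_j$, put
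$$\Psi=\sum_js_j\psi_j,\qquad f=1+\delta\Psi,\qquad\delta=ck^{-\alpha/d}.$$
For small $c$, these densities belong to $\mathcal F_\alpha$. Each cube has probability $1/k$, and $m\delta^2\to\infty$.

Independently of the signs, partition the cubes uniformly at random into clusters of $v$ cubes, where $v\asymp n^\vartheta$ is a power of two. With probability $1-\lambda_0$, the chain draws its next point from $f$. Otherwise it draws from $f$ conditioned on the current cluster. Let $\xi=(\xi_t)$ be the i.i.d. indicators of the second kind of move. This chain is reversible and uniformly ergodic, with $\beta(j)\le\lambda_0^j$. Its spectrum on centred functions lies in $\{0,\lambda_0\}$. It therefore belongs to $\mathcal C(\mathcal F,\kappa)$.

Let $\mathcal E$ be the set of $m$-tuples $(Y_i)$ such that

- $\sum_i\Psi(Y_i)\ge c_0m\delta/2$;
- at most $n^{1-\vartheta}$ pairs of the $Y_i$ lie in a common cluster.

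An i.i.d. sample from $f$ belongs to $\mathcal E$ with probability tending to one, uniformly. The first condition follows from Chebyshev's inequality. For the second, the expected number of pairs is at most $m^2v/k=o(n^{1-\vartheta})$.

Now let $Y$ be any randomized function of the trajectory. We show that $\mathbb P(Y\in\mathcal E)\to0$, uniformly in the procedure. The probability includes the random signs and clusters.

*Second step: the output must reuse visited cubes.* Let $J_t$ be the cube of $X_t$. Let $n_j$ and $m_j$ count the inputs and outputs in cube $j$. On $\mathcal E$,
$$\sum_jm_j(m_j-1)\le2n^{1-\vartheta},\qquad\sum_jm_j^2\le2m.\tag{14}$$
Since $\mathbb P(J_t=J_{t'})\le1/k+\lambda_0^{|t-t'|}/v$ for $t\ne t'$, we also have
$$\mathbb E\sum_jn_j(n_j-1)\le Cn^{1-\vartheta}.\tag{15}$$

The law of $J=(J_t)$ does not depend on the signs. Given $(X,Y)$, the signs are therefore independent, with likelihoods $\prod_{t:J_t=j}(1+s_j\delta\psi_j(X_t))$. In particular, $|\mathbb E(s_j\mid X,Y)|\le2\delta n_j$.

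Thus $\sum_i\Psi(Y_i)$ has conditional mean at most $2\delta\sum m_jn_j$ and conditional variance at most $\sum m_j^2$. Chebyshev's inequality and (14) give
$$\mathbb P\Big(Y\in\mathcal E,\ \sum_jm_jn_j\le c_0m/8\Big)\le\frac C{m\delta^2}\to0.$$
By Cauchy–Schwarz, (14) and (15), the cubes with $m_j\ge2$ or $n_j\ge2$ contribute $O_{\mathbb P}(n^{1-\vartheta/2})=o_{\mathbb P}(m)$ to $\sum m_jn_j$ on $\mathcal E$. Put $c_1=c_0/10$ and $S=\{t:m_{J_t}=n_{J_t}=1\}$. We conclude that
$$\mathbb P(Y\in\mathcal E,\ |S|<c_1m)\to0.\tag{16}$$

*Third step: the data carry little information on $\xi$.* Given $J$, the pair $(X,Y)$ is independent of $\xi$. The mutual information therefore satisfies
$$I(\xi;X,Y)=I(\xi;J)\le\sum_t\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(J_t\mid\xi,J_1,\dots,J_{t-1})\,\big\|\,\mathrm{Unif}\big).$$
The first term, and the terms with $\xi_t=0$, vanish. For the others, condition also on which visited cubes share a cluster. By convexity this can only increase the bound.

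Let $V_t$ be the number of visited cubes in the current cluster. The next cube equals each of these with probability $1/v$. Otherwise it is, by symmetry, uniform among the unvisited cubes. The divergence is thus at most
$$\frac{V_t}v\log k+\log\frac k{k-n}.$$
Summing over past times the probability of lying in the current cluster gives $\mathbb EV_t\le(1-\lambda_0)^{-1}+nv/k\le C$. Consequently,
$$I(\xi;X,Y)\le Cn^{1-\vartheta}\log n.\tag{17}$$

*Fourth step: conclusion.* Suppose $|S|\ge c_1m$. Pair the first element of $S$ with the second, the third with the fourth, and so on. This gives disjoint time intervals. For large $n$, at least $c_1m/4$ of them have length at most $K=8n/(c_1m)$. Choose $C_0$ so large that $\lambda_0^K\ge n^{-\vartheta/2}$.

Call an interval *linked* if all its moves have $\xi_t=1$. Each linked interval gives a distinct pair of outputs in a common cluster. Let $\mathcal H$ be the event that $|S|\ge c_1m$ and at most $n^{1-\vartheta}$ intervals are linked. By (16), $\mathbb P(Y\in\mathcal E)\le\mathbb P(\mathcal H)+o(1)$.

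Let $\mathbb Q$ be the product of the laws of $\xi$ and $(X,Y)$. Under $\mathbb Q$, given $(X,Y)$, the short intervals are linked independently, each with probability at least $n^{-\vartheta/2}$. The Chernoff bound gives
$$\mathbb Q(\mathcal H)\le\exp(-cn^{1-\vartheta/2}/\log n).$$
The data processing inequality for relative entropy and (17) now yield
$$\mathbb P(\mathcal H)\le\frac{I(\xi;X,Y)+\log2}{\log(1/\mathbb Q(\mathcal H))}\le Cn^{-\vartheta/2}\log^2n\to0.$$

Finally, multiply $\delta$ by a factor in $[1-n^{-2},1]$ that is different for each partition into clusters, leaving $\mathcal E$ unchanged. This changes the laws of the trajectory and of the i.i.d. sample by $o(1)$. It also makes $\mathcal E$ a function of $f$ alone. Take $W_n(f,Y)=\mathbf 1_{Y\notin\mathcal E}$ for these densities, and $W_n=0$ for all others.

Returning the sample shows that $\mathcal R^{\rm iid}(m)\to0$. The Bayes risk from the trajectory tends to one, so $\mathcal R_\kappa(n)\to1$. $\square$
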